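\documentclass[12pt,amsmath,amssymb]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{tw}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{The Critical Sensitivity of Populations \\ with Diverse Social and Material Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study imitation in a large population composed of $L$ personality types. For type $k$ a strategy with popularity $p$ and mean payoff $\nu$ has the attractiveness $p^{1-\alpha_k}\nu^{1-\beta_k}$, where $0<\alpha_k\le1$, $0\le\beta_k<1$. For symmetric $(n+1)$--person games with positive payoffs and any number of strategies we find the exact value of the sensitivity $s=\max_k(1-\beta_k)/\alpha_k$ up to which the polymorphic equilibrium is always unique. It equals $1/(nF_L)$, where $F_L=2(1+r+\dots+r^{L-2})+r^{L-1}$ and $r=\max_k(1-\alpha_k)/\alpha_k$. It cannot be improved even for arbitrarily similar types, and for $r>1$ it decays exponentially with $L$. For an unrestricted number of types we prove a dichotomy. If every profile satisfies $1-\alpha+n(1-\beta)\le 1/2$, then all interior solutions converge. If a profile violates this inequality, then suitable populations with profiles arbitrarily close to it, playing suitable games with many strategies, approximate any smooth flow on a closed manifold, up to a change of the time unit. For identical players the corresponding threshold is $1$ instead of $1/2$.
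\end{abstract}

\maketitle

\parindent=0pt
\parskip=4pt

\section{Introduction}

Evolutionary game theory describes how the shares of strategies change in a large population whose members imitate each other, cf. \cite{HofSig,Weibull}. P{\l}atkowski \cite{Pla} and P{\l}atkowski and Zakrzewski \cite{PZ} studied a model in which a strategy with popularity $p$ and mean payoff $\nu$ is adopted with probability proportional to $p^{1-\alpha}\nu^{1-\beta}$. The pair $(\alpha,\beta)$ is the personality profile of the players. The polymorphic equilibria depend on it only through $s=(1-\beta)/\alpha$, the sensitivity of the Matching Law, cf. \cite{Her,Baum}. In symmetric two-person games with two strategies and positive payoffs the equilibrium is unique for $s\le1$, while for larger $s$ several stable equilibria may coexist. In these papers all members of a population have the same profile. Heterogeneous personalities, larger numbers of strategies, and delays in the social or in the material factor are among the directions proposed at the end of \cite{PZ}.

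We ask how large the sensitivity can be before the outcome of imitation ceases to be unique, if the population contains $L$ personality types. For symmetric $(n+1)$--person games with positive payoffs we show that the exact answer is
$$
s=\frac{1}{nF_L},\qquad F_L=2(1+r+\dots+r^{L-2})+r^{L-1},\qquad r=\frac{1-\alpha}{\alpha},
$$
where $s$ is the largest sensitivity in the population, $\alpha>0$ is the smallest $\alpha_k$, and $F_1=1$. The answer depends on the number of types, but not on how much they differ. For $\alpha\le1/2$ it tends to zero as $L$ grows. Thus an arbitrarily small diversity of personalities, together with an arbitrarily weak interest in payoffs, can destroy uniqueness. With sufficiently many types much more is lost. As soon as $1-\alpha+n(1-\beta)>1/2$, any smooth flow on a closed manifold can be approximated on an attracting invariant manifold of the population dynamics. If the opposite inequality holds for all types, every interior solution converges. Our examples are worst cases: they use very unequal shares of the types, many strategies and large ratios of payoffs. For $3\le L<\infty$ we do not settle global convergence in the whole range of uniqueness.

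For one type, the sufficiency of $ns\le1$ is an instance of the nonlinear Perron--Frobenius theory, cf. \cite{LN,GTH}, and \cite{AAL} for related elasticity conditions in spatial economics. For the logit response there are uniqueness conditions in terms of the size of the payoffs, cf. for example \cite{Wang}; ours hold for payoffs of any size. Heterogeneous populations with constant payoffs occur in the models of cultural markets \cite{ZCX}, where, for a common popularity exponent smaller than one, the equilibrium is unique for any number of types. The effects described here therefore need the feedback through the game. The exponent $1/2$ appears as a sufficient condition for convergence in networks of P\'olya urns \cite{CH}, and our convergence proof for arbitrary $L$ uses the same estimate. A threshold at the elasticity $1/2$ is also known for CES exchange economies, cf. \cite{Cod,CPY}. The replicator dynamics, which corresponds to $s=\infty$, can approximate arbitrary flows \cite{AFP}, and the realization of vector fields on slow manifolds is an established method, cf. \cite{Pol,KV}. To our knowledge the formula for $F_L$, the hierarchy of types which attains it, and the resulting sharpness of the threshold $1/2$ are new. The upper bound rests on a theorem of Micchelli and Willoughby on nonnegative matrices \cite{MW}, which has also been used in the theory of Markov chains \cite{Mic}.

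Section II introduces the model. In section III we determine the critical sensitivity for symmetric games and discuss stability. Section IV gives the corresponding threshold for asymmetric games, and section V describes the dynamics above the threshold $1/2$. Section VI contains conclusions and open problems. Some proofs are placed in the Appendix.

\section{Model}

An infinite, randomly matched population plays a symmetric $(n+1)$--person game with $K\ge2$ strategies. Throughout the paper {\em all payoffs are positive}. If $p=(p_1,\dots,p_K)$ is the vector of frequencies, the mean payoff of strategy $i$ is
$$
\nu_i(p)=\sum_{j_1,\dots,j_n}A_{ij_1\dots j_n}\,p_{j_1}\cdots p_{j_n},\qquad A_{ij_1\dots j_n}>0 .
$$
The population consists of $L$ types with fixed shares $m_k>0$, $\sum_k m_k=1$. Type $k$ has the profile $(\alpha_k,\beta_k)$. All profiles belong to $(0,1]\times[0,1)$. We write
$$
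s_k=\frac{1-\beta_k}{\alpha_k},\qquad a_k=1-\alpha_k,\qquad \gamma_k=n(1-\beta_k).
$$
Each player revises her strategy at rate one. A player of type $k$ then chooses strategy $i$ with probability
$$
T_{ki}=\frac{u_{ki}}{\sum_j u_{kj}},\qquad u_{ki}=p_i^{1-\alpha_k}\nu_i^{1-\beta_k}.
$$
The frequencies obey
\begin{equation}\label{dyn}
\dot p_i=\Phi_i-p_i,\qquad \Phi_i=\sum_{k=1}^L m_kT_{ki},\qquad i=1,\dots,K.
\end{equation}
For $L=1$ this is the dynamics of \cite{PZ} after a change of time. We consider only solutions in the interior of the simplex. As in \cite{PZ}, the interior critical points are called {\bf Mixed Equilibria} (ME). They would be the same if the types revised at different or state dependent rates.

In the model {\em with delays} $\tau_1,\tau_2\ge0$ the attractiveness at time $t$ is
$$
u_{ki}=p_i(t-\tau_1)^{1-\alpha_k}\,\nu_i(p(t-\tau_2))^{1-\beta_k},
$$
and the initial data are continuous functions with values in the interior of the simplex. Unless delays are mentioned, $\tau_1=\tau_2=0$.

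For $0<\alpha\le1$ we define
\begin{equation}\label{F}
r=\frac{1-\alpha}{\alpha},\qquad S_0=0,\qquad S_k=1+rS_{k-1},\qquad F_L(\alpha)=S_L+S_{L-1}=1+\frac{S_{L-1}}{\alpha}.
\end{equation}
For a real or complex vector $v$ let $\osc v=\max_{i,j}|v_i-v_j|$. This is the diameter of the convex hull of its entries. Hence a nonnegative matrix whose row sums are equal and at most one does not increase $\osc$. A stochastic matrix with all entries at least $\epsilon$ multiplies $\osc$ by at most $1-\epsilon$.

\begin{lem}\label{perm}
For all small $\varepsilon>0$ the part $\Delta_\varepsilon=\{\min_i p_i\ge\varepsilon\}$ of the simplex contains all ME, is mapped by $\Phi$ into its interior, and is forward invariant, also with delays. In particular a ME exists.
\end{lem}
\begin{proof}
On the simplex the mean payoffs lie between two positive constants. Hence $\Phi_i\ge c\,p_i^{1-\alpha}$, where $c>0$, $\alpha=\min_k\alpha_k$, and $p_i$ is taken at time $t-\tau_1$. The three properties follow for $\varepsilon<c^{1/\alpha}$. Existence follows from the Brouwer theorem.
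\end{proof}

\section{Equilibria for Symmetric Games}

\subsection{General results}

\begin{tw}\label{main} $\ $

I. Let $\alpha=\min_k\alpha_k$ and $s=\max_k s_k$. If
\begin{equation}\label{cond}
n\,s\,F_L(\alpha)\le1,
\end{equation}
then for every symmetric $(n+1)$--person game with positive payoffs the dynamics (\ref{dyn}) has exactly one ME.

II. If (\ref{cond}) holds and all $\alpha_k$ are equal, then this ME is locally asymptotically stable for all delays $\tau_1,\tau_2\ge0$.

III. Let $(\alpha,\beta)$ be a profile whose sensitivity $s$ violates (\ref{cond}), and let $\delta>0$. There exist a population of $L$ types with $\alpha_k=\alpha$, $\beta\le\beta_k\le\beta+\delta$, and a symmetric $(n+1)$--person game with positive payoffs, for which (\ref{dyn}) has at least two locally asymptotically stable ME.
\end{tw}

In statement III all types have $s_k\le s$. Thus $1/(nF_L(\alpha))$ is the exact critical sensitivity.

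{\bf Example}

For two-person games the critical sensitivity takes the following values.
$$
\begin{array}{l|ccccc}
 & \ L=1\ & \ L=2\ & \ L=3\ & \ L=4\ & \ L\to\infty\\ \hline
\alpha=1 & 1 & 1/2 & 1/2 & 1/2 & 1/2\\
\alpha=3/4 & 1 & 3/7 & 9/25 & 27/79 & 1/3\\
\alpha=1/2 & 1 & 1/3 & 1/5 & 1/7 & 0\\
\alpha=1/4 & 1 & 1/5 & 1/17 & 1/53 & 0
\end{array}
$$

The formula has the following meaning. Suppose that the types form a hierarchy, each much smaller than the preceding one. Most members of type $k$ play a strategy $k-1$ whose popularity is determined by the larger type $k-1$. The remaining members play a strategy $k$, which almost nobody else uses. If the popularity of strategy $k-1$ rises by one percent, then type $k$ moves towards it, and strategy $k$ eventually loses $r$ percent. These factors multiply along the hierarchy. Statement I says that no other arrangement of $L$ types amplifies a change of payoffs more.

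\subsection{Uniqueness and local stability}

We use the following theorem of Micchelli and Willoughby \cite{MW}. {\em If a symmetric matrix $A$ with nonnegative entries has the eigenvalues $\mu_1\le\dots\le\mu_L$, then for each $j$ the matrix $(A-\mu_1I)\cdots(A-\mu_jI)$ has nonnegative entries.} A proof is recalled in the Appendix, p.~A.

\begin{lem}\label{matrix}
Let $\Omega$ be an $L\times L$ stochastic matrix with positive entries, such that $H\Omega$ is symmetric and positive semidefinite for some positive diagonal matrix $H$. Let $0\le a_k\le1-\alpha$ and $\lambda\in\mathbb C$, $|\lambda|\le1$. If $y,\rho\in\mathbb C^L$ satisfy
\begin{equation}\label{eqy}
y-\lambda\diag(a_k)(I-\Omega)y=\rho,
\end{equation}
then $\osc y\le\alpha^{-1}S_{L-1}\osc\rho$.
\end{lem}
\begin{proof}
The cases $L=1$ and $\alpha=1$ are trivial. In the other cases we may assume by continuity that all $a_k>0$. Put $a=1-\alpha$ and
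$$
W=\diag(1-a_k/a)+\diag(a_k/a)\,\Omega .
$$
This is a positive stochastic matrix, and $\diag(a/a_k)HW$ is symmetric and positive semidefinite. Therefore $W$ is conjugate, by a positive diagonal matrix, to a symmetric positive semidefinite matrix with nonnegative entries. Its eigenvalues are $0\le\mu_1\le\dots\le\mu_{L-1}<\mu_L=1$.

Let $\Pi_0=I$ and $\Pi_j=(W-\mu_1I)\cdots(W-\mu_jI)$. By the theorem quoted above $\Pi_j$ is nonnegative. All its row sums equal $\prod_{l\le j}(1-\mu_l)\le1$, so $\osc\Pi_j\rho\le\osc\rho$.

Eq. (\ref{eqy}) reads $y-\lambda a(I-W)y=\rho$. Applying $\Pi_j$ we obtain
$$
[1-\lambda a(1-\mu_{j+1})]\,\Pi_jy=\Pi_j\rho-\lambda a\,\Pi_{j+1}y .
$$
The number in brackets has modulus at least $\alpha$. Hence
$$
\osc\Pi_jy\le\alpha^{-1}\osc\rho+r\osc\Pi_{j+1}y,\qquad j=0,\dots,L-2 .
$$
By the Cayley--Hamilton theorem $(W-I)\Pi_{L-1}=0$, so the vector $\Pi_{L-1}y$ is constant. The recursion now gives the assertion.
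\end{proof}

Given positive numbers $x_{ki}$, we write $\langle v\rangle_k=\sum_ix_{ki}v_i/\sum_ix_{ki}$. The next lemma bounds the response $v$ of the popularities to a change $z$ of the payoffs.

\begin{lem}\label{resp}
Let $\alpha_k\ge\alpha$ and $\gamma_k\le\sigma\alpha_k$ for all $k$. Let $\lambda,\lambda'$ be complex numbers of modulus at most one, and assume that either (a) $\lambda\in[0,1]$, or (b) all $\alpha_k=\alpha$. If $v,z\in\mathbb C^K$ satisfy
\begin{equation}\label{lin}
\sum_{k=1}^Lx_{ki}\Big[v_i-\lambda a_k(v_i-\langle v\rangle_k)-\lambda'\gamma_k(z_i-\langle z\rangle_k)\Big]=0,\qquad i=1,\dots,K,
\end{equation}
then $\osc v\le\sigma F_L(\alpha)\osc z$.
\end{lem}
\begin{proof}
Adding a constant to $z$ we may assume $z_1=0$. Put $\kappa_k=1-\lambda a_k$ and $b_k=\lambda'\gamma_k/\kappa_k$. Then $|\kappa_k|\ge\alpha_k$ and $|b_k|\le\sigma$. In both cases the numbers $\kappa_k$ have a common argument, and so do the $b_k$. Let $b$ be the $b_k$ of the largest modulus, and let $C$ be the convex hull of $bz_1,\dots,bz_K$. Since $0\in C$, all the numbers $b_kz_i$ belong to $C$. The diameter of $C$ is $|b|\osc z$.

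Define $y_k$ by
\begin{equation}\label{defy}
\kappa_ky_k=\lambda a_k\langle v\rangle_k+\kappa_kb_k\langle z\rangle_k .
\end{equation}
Then (\ref{lin}) becomes $\sum_kx_{ki}\kappa_k(v_i-b_kz_i+y_k)=0$, that is
\begin{equation}\label{vg}
v=g-\omega y,\qquad \omega_{ik}=\frac{x_{ki}|\kappa_k|}{\sum_lx_{li}|\kappa_l|},\qquad g_i=\sum_k\omega_{ik}b_kz_i\in C .
\end{equation}
Inserting (\ref{vg}) into (\ref{defy}) we obtain (\ref{eqy}) with
$$
\Omega_{kl}=\langle\omega_{\cdot\,l}\rangle_k,\qquad \rho_k=\kappa_k\langle b_kz\rangle_k+\lambda a_k\langle g\rangle_k .
$$
The matrix $\Omega$ is positive and stochastic. For $H_{kk}=|\kappa_k|\sum_ix_{ki}$ the matrix
$$
(H\Omega)_{kl}=\sum_i\frac{x_{ki}|\kappa_k|\;x_{li}|\kappa_l|}{\sum_{l'}x_{l'i}|\kappa_{l'}|}
$$
is a Gram matrix, so Lemma \ref{matrix} applies.

We claim that $\osc\rho\le\sigma\osc z$. In case (a) each $\rho_k$ is a convex combination of points of $C$, and the claim follows. In case (b) we have $\osc\rho\le(|\kappa_1|+1-\alpha)|b|\osc z$, where $|\kappa_1b|\le\alpha\sigma$ and $|b|\le\sigma$, and the claim follows again. Finally (\ref{vg}) gives
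$$
\osc v\le\osc g+\osc y\le(1+\alpha^{-1}S_{L-1})\,\sigma\osc z=\sigma F_L(\alpha)\osc z .
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, I and II]
Let $p$ be a ME and $x_{ki}=m_kT_{ki}(p)$, so that $\sum_kx_{ki}=p_i$. By the Euler identity
\begin{equation}\label{Q}
Q_{ij}(p)=\frac{p_j}{n\nu_i}\frac{\partial\nu_i}{\partial p_j}
\end{equation}
is a positive stochastic matrix. A number $\zeta$ with $\mathrm{Re}\,\zeta\ge0$ is a characteristic root at $p$ iff the linearized equation has a solution $p_iv_ie^{\zeta t}$ with $v\ne0$ and $\sum_ip_iv_i=0$. Such a vector $v$ is not constant. Differentiation of $T_{ki}$ shows that it satisfies (\ref{lin}) with
$$
z=Qv,\qquad\lambda=\frac{e^{-\zeta\tau_1}}{1+\zeta},\qquad\lambda'=\frac{e^{-\zeta\tau_2}}{1+\zeta}.
$$
If $\zeta$ is real, or if all $\alpha_k$ are equal, Lemma \ref{resp} with $\sigma=ns$ and (\ref{cond}) give $\osc v\le\osc Qv<\osc v$, a contradiction.

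For equal $\alpha_k$ all characteristic roots thus have negative real parts. This implies local asymptotic stability, cf. \cite{Hale}. For general $\alpha_k$, and no delays, the Jacobian of $\Phi(p)-p$ on the simplex has no eigenvalue in $[0,\infty)$. Hence each ME is a nondegenerate zero of $p-\Phi(p)$ with index $+1$. By Lemma \ref{perm} the sum of the indices is $1$, so the ME is unique.
\end{proof}

\subsection{Games with multiple ME}\label{casc}

We fix a profile $(\alpha,\beta)$ and put $a=1-\alpha$, $\gamma=n(1-\beta)$, $\sigma=\gamma/\alpha=ns$. The following system describes $d$ hierarchies of the kind discussed after Theorem \ref{main}.

\begin{df}
A cascade with $d$ chains of length $L$ is the system
\begin{equation}\label{cascade}
\dot P_{jk}=\Big(\frac{P_{jk}}{P_{j,k-1}}\Big)^{a}\Big(\frac{\ell_{jk}}{\ell_{j,k-1}}\Big)^{\gamma}-P_{jk},\qquad j=1,\dots,d,\quad k=1,\dots,L,
\end{equation}
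for $P_{jk}>0$, with $P_{j0}=1$. Here $\ell_{jk}=X_j$ if $L-k$ is even, $\ell_{jk}=Y_j$ if $L-k$ is odd, and $X_j,Y_j$ are nonzero affine functions of the $dL$ unknowns, with nonnegative coefficients and constant terms. In the extended cascade the $P_{j0}>0$ are further unknowns, subject to $\sum_jP_{j0}=d$ and $\dot P_{j0}=1-P_{j0}$.
\end{df}

For $d=1$ the two systems coincide. Cascades are limits of populations of nearly identical players.

\begin{lem}\label{real}
For every cascade and every $\delta>0$ there is a family, indexed by a large parameter $\Lambda$, of populations of $dL$ types with $\alpha_k=\alpha$, $\beta\le\beta_k\le\beta+\delta$, and of symmetric $(n+1)$--person games with positive payoffs, with the following properties.

1. The dynamics (\ref{dyn}) has an invariant affine section $\Sigma$ of the open simplex. In suitable affine coordinates on $\Sigma$ it converges as $\Lambda\to\infty$ to the extended cascade, with all derivatives, uniformly on compact sets.

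2. Over each compact invariant subset of $\Sigma$ the linearized flow contracts the directions transversal to $\Sigma$ by the factor $O(e^{-\alpha t})$.

If $L=1$ and $Y_1=\dots=Y_d$, then the cascade itself is such a limit for a single type with the profile $(\alpha,\beta)$, and $\Sigma$ is the whole open simplex.
\end{lem}
The proof is given in the Appendix, p.~B.

We pass to logarithmic variables. Let $\epsilon_k=(-1)^{L-k}$, $w_{jk}=\epsilon_k\ln P_{jk}$, $w_{j0}=0$, and
$$
U_j=P_{jL},\qquad V_j=P_{j,L-1},\qquad E_j=\ln\frac{U_j}{V_j}=w_{jL}+w_{j,L-1},\qquad D_j=\ln\frac{X_j}{Y_j}.
$$
The system (\ref{cascade}) becomes
\begin{equation}\label{w}
\dot w_{jk}=\epsilon_k\big(e^{\epsilon_kh_{jk}}-1\big),\qquad h_{jk}=-\alpha w_{jk}+aw_{j,k-1}+\gamma D_j .
\end{equation}
For $\theta>0$ we define the $L\times L$ matrix $J_\theta$ by
$$
(J_\theta w)_k=-\alpha w_k+aw_{k-1}+\gamma\theta(w_L+w_{L-1}),\qquad w_0=0 .
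$$
Its off-diagonal entries are nonnegative, and those in the last column are positive. For $S=(S_1,\dots,S_L)$ and $\mathbf 1=(1,\dots,1)$ formula (\ref{F}) gives
\begin{equation}\label{JS}
J_\theta S=-\alpha(1-\theta\sigma F_L)\mathbf 1 .
\end{equation}
If $\theta\sigma F_L<1$, then $\diag(S)^{-1}J_\theta\diag(S)$ has negative row sums, and by the Gershgorin theorem all eigenvalues of $J_\theta$ have negative real parts. If $\theta\sigma F_L=1$, the same matrix generates a Markov chain in which the state $L$ is accessible from every state. Then $0$ is a simple eigenvalue of $J_\theta$, it has a nonnegative left eigenvector, and all other eigenvalues have negative real parts.

\begin{proof}[Proof of Theorem \ref{main}, III]
Take $d=1$ and omit the index $j$. Choose $\theta\in(0,1)$ with $\theta\sigma F_L>1$, and put
\begin{equation}\label{coord}
X=(1+\theta)U+(1-\theta)V,\qquad Y=(1-\theta)U+(1+\theta)V .
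\end{equation}
Then $D=\phi(E)$, where $\phi$ is odd and bounded, and
$$
\phi'(E)=\frac{\theta}{1+(1-\theta^2)\sinh^2(E/2)} .
$$
The equations $h_k=0$ give $w_k=\sigma S_kD$. Therefore the critical points of (\ref{w}) correspond to the solutions of
\begin{equation}\label{eff}
E=\sigma F_L\,\phi(E).
\end{equation}
The function $\phi$ is strictly concave for $E>0$, and $\sigma F_L\phi'(0)>1$. Hence (\ref{eff}) has two nonzero solutions $\pm E^*$, and $\sigma F_L\phi'(E^*)<1$. The Jacobian at both critical points is $J_{\phi'(E^*)}$, so they are linearly stable. By Lemma \ref{real} and the implicit function theorem they give, for large $\Lambda$, two linearly stable ME of (\ref{dyn}).
\end{proof}

Note that (\ref{eff}) is the equilibrium equation of \cite{Pla} for a coordination game with two strategies, in which the sensitivity $s$ is replaced by $nsF_L$.

\subsection{Global stability}

As $L\to\infty$, the number $F_L(\alpha)$ tends to infinity if $\alpha\le1/2$, and to $2\alpha/(2\alpha-1)$ if $\alpha>1/2$. Since it is nondecreasing in $L$, a profile satisfies (\ref{cond}) for all $L$ iff
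\begin{equation}\label{half}
1-\alpha+n(1-\beta)\le\frac12 .
\end{equation}
For $L=1$, for $L=2$ with equal $\alpha_k$, and in the limit $L\to\infty$, the critical sensitivity is also the threshold of global stability.

\begin{tw}\label{glob} $\ $

In every symmetric $(n+1)$--person game with positive payoffs all interior solutions of (\ref{dyn}) converge to the unique ME, in each of the following cases.

I. All profiles satisfy (\ref{half}); $L$ and the delays are arbitrary.

II. $L=1$ and $ns_1\le1$; the delays are arbitrary.

III. $L=2$, $\alpha_1=\alpha_2$, and (\ref{cond}) holds; $\tau_1=0$ and $\tau_2$ is arbitrary.
\end{tw}
\begin{proof}
Let $p^*$ be a ME, $x_{ki}=m_kT_{ki}(p^*)$ and $\omega_{ik}=x_{ki}/p_i^*$. For a solution $p(t)$ put
$$
v_i=\ln\frac{p_i}{p_i^*},\qquad z_i=\frac1n\ln\frac{\nu_i(p)}{\nu_i(p^*)},\qquad R=\limsup_{t\to\infty}\osc v(t).
$$
By Lemma \ref{perm} $v$ is bounded. It suffices to show that $R=0$. We have $z=\bar Qv$, where $\bar Q$ is the average of the matrices (\ref{Q}) at the points $(p_i^*e^{\xi v_i})_i$, $0\le\xi\le1$. Hence $\osc z\le(1-\epsilon)\osc v$, with $\epsilon>0$ independent of time.

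I and II. With $f_k=a_kv(t-\tau_1)+\gamma_kz(t-\tau_2)$ we have
$$
\frac{\Phi_i}{p_i^*}=\sum_k\omega_{ik}\frac{e^{f_{ki}}}{\langle e^{f_k}\rangle_k}.
$$
Therefore $\osc\ln(\Phi/p^*)\le c\max_k\osc f_k$, where $c=2$ in general and $c=1$ for $L=1$. The sets $\{p:\osc\ln(p/p^*)\le R'\}$ are convex, and by (\ref{dyn}) $p(t)$ is, up to a vanishing term, an average of the past values of $\Phi$ with exponential weights. It follows that
$$
R\le c\max_k\,[a_k+(1-\epsilon)\gamma_k]\,R .
$$
In both cases the factor in front of $R$ is smaller than one.

III. Suppose that $R>0$. There are $R'<R$ and $t_0$ such that $\osc z(t-\tau_2)\le R'$ for $t\ge t_0$. Let $Z=R'\max_k\gamma_k$, and now let $f_{ki}=\gamma_k(z_i-\min_jz_j)\in[0,Z]$, with $z$ taken at time $t-\tau_2$. The functions $q_i=e^{\alpha v_i}$ satisfy
$$
\dot q_i=\alpha\Big(\sum_k\omega_{ik}\frac{e^{f_{ki}}}{N_k}-q_i\Big),\qquad N_k=\langle q^re^{f_k}\rangle_k .
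$$
Define $y_k$ by $\dot y_k=\alpha(1/N_k-y_k)$, $y_k(t_0)=1$. All $q_i,N_k,y_k$ stay between two positive constants. By variation of constants, up to terms which vanish as $t\to\infty$,
\begin{equation}\label{qy}
0\le\ln\frac{q_i}{(\omega y)_i}\le Z,\qquad\mbox{and so}\qquad 0\le\ln\frac{N_k}{\langle(\omega y)^r\rangle_k}\le(1+r)Z .
\end{equation}
For any vector $g$ the number $m_1m_2(\langle g\rangle_1-\langle g\rangle_2)$ is the covariance of $g_i$ and $\omega_{i1}$ under $p^*$. If $y_1\ge y_2$, then $(\omega y)_i^r$ is a nondecreasing function of $\omega_{i1}$. Its covariance with $\omega_{i1}$ is nonnegative, and (\ref{qy}) gives $\ln(N_2/N_1)\le(1+r)Z+o(1)$. Moreover
$$
\frac{d}{dt}\ln\frac{y_1}{y_2}=\alpha\Big(\frac1{N_1y_1}-\frac1{N_2y_2}\Big).
$$
For large $t$ this derivative is negative and bounded away from zero whenever $\ln(y_1/y_2)$ exceeds $(1+r)Z$ by a fixed amount. The same holds with the types interchanged. Thus $\limsup|\ln(y_1/y_2)|\le(1+r)Z$. By (\ref{qy}) and (\ref{cond}),
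$$
\alpha R\le(2+r)Z=F_2(\alpha)Z\le\alpha R',
$$
a contradiction.
\end{proof}

\section{Two-Person Asymmetric Games}

We now consider two populations with the states $p^{(1)},p^{(2)}$ and any finite numbers of strategies. Population $j$ consists of $L_j$ types and evolves according to (\ref{dyn}). As in \cite{PZ}, the players observe the popularities in their own population and earn payoffs against the other one. Thus $\nu^{(1)}=A^{(1)}p^{(2)}$ and $\nu^{(2)}=A^{(2)}p^{(1)}$, with positive matrices $A^{(j)}$, and $n=1$.

\begin{tw}\label{asym} $\ $

I. Let $\alpha^{(j)}$ be the smallest $\alpha_k$ and $s^{(j)}$ the largest sensitivity in population $j$, and let $G_j=s^{(j)}F_{L_j}(\alpha^{(j)})$. If $G_1G_2\le1$, then there is exactly one ME.

II. Let two profiles $(\alpha^{(j)},\beta^{(j)})$, with sensitivities $s^{(j)}$, give $G_1G_2>1$, and let $\delta>0$. There exist populations of $L_j$ types with $\alpha_k=\alpha^{(j)}$, $\beta^{(j)}\le\beta_k\le\beta^{(j)}+\delta$, and positive payoff matrices, with at least two locally asymptotically stable ME.
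\end{tw}
\begin{proof}
I. Suppose that the Jacobian at a ME has an eigenvalue $\zeta\ge0$, and write the eigenvector as in section III. Lemma \ref{resp}, applied to each population, gives for some $\epsilon>0$
$$
\osc v^{(1)}\le(1-\epsilon)G_1\osc v^{(2)},\qquad \osc v^{(2)}\le(1-\epsilon)G_2\osc v^{(1)} .
$$
Both vectors are therefore constant, and so equal to zero, a contradiction. Lemma \ref{perm} holds for the product of the simplices, and the index argument gives uniqueness.

II. Take one chain of length $L_j$ for population $j$. Let $X_j,Y_j$ be the functions (\ref{coord}) of the variables $U,V$ of the other chain, with $\theta<1$ and $\theta^2G_1G_2>1$. The critical points correspond to the solutions of $E_1=G_1\phi(E_2)$, $E_2=G_2\phi(E_1)$. By concavity there are two nonzero solutions, and they satisfy $G_1G_2\phi'(E_1)\phi'(E_2)<1$. We can thus choose $c_1,c_2>0$ with $c_1>G_1\phi'(E_2)c_2$ and $c_2>G_2\phi'(E_1)c_1$.

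The Jacobian has nonnegative off-diagonal entries. As in (\ref{JS}), it maps the positive vector with the blocks $c_jS/F_{L_j}$, computed for chain $j$, to a negative vector. Hence both critical points are linearly stable. We apply the construction of the Appendix, p.~B, with $d=1$ to each population. The only change is that the payoffs are evaluated at the state of the other population, which does not affect the proof of Lemma \ref{real}. For large $\Lambda$ both critical points persist and are stable.
\end{proof}

For $L_1=L_2=1$ the threshold is $s^{(1)}s^{(2)}=1$. This is the value at which the ME of the pure coordination game loses stability in \cite{PZ}.

\section{Dynamics above the Threshold}

By Theorem \ref{glob} the inequality (\ref{half}) guarantees convergence for any number of types. We show that when it fails, the long-run behavior can be arbitrarily complicated.

\begin{tw}\label{univ} $\ $

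Let $f$ be a smooth vector field on a compact smooth manifold $M$ without boundary, let $\varepsilon,\delta>0$, and let $(\alpha,\beta)$ be a profile.

I. If $1-\alpha+n(1-\beta)>1/2$, then there exist a population of finitely many types with $\alpha_k=\alpha$, $\beta\le\beta_k\le\beta+\delta$, a symmetric $(n+1)$--person game with positive payoffs, and a $C^2$ embedding of $M$ into the open simplex, with the following properties. The image of $M$ is invariant under (\ref{dyn}) and attracts a neighborhood of itself. The vector field induced on $M$, multiplied by a positive constant, is $\varepsilon$--close to $f$ in the $C^1$ norm.

II. If $1-\alpha+n(1-\beta)>1$, i.e. $ns>1$, then the same holds for a single type with the profile $(\alpha,\beta)$.
\end{tw}

Choosing a structurally stable $f$ we obtain arbitrarily many stable ME, stable limit cycles, or chaotic attractors, for example transitive Anosov flows. For two-person games Theorems \ref{glob} and \ref{univ} divide the profiles into three regions. If all types have $\alpha+\beta\ge3/2$, the population always converges. For $1\le\alpha+\beta<3/2$ identical players always converge, whereas arbitrarily similar players can display all these behaviors. For $\alpha+\beta<1$ identical players can display them too.

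The proof uses normally attracting invariant manifolds. Their definition and three standard properties, (M1)--(M3), are stated in the Appendix, p.~C. We say that a class of systems {\em realizes} $f$ if for each $\varepsilon>0$ one of the systems has a normally attracting invariant manifold, which is the image of a $C^2$ embedding of $M$, and a positive multiple of the induced field is $\varepsilon$--close to $f$ in $C^1$.

\begin{lem}\label{quad}
The class of the systems
\begin{equation}\label{Qsys}
\dot u_j=u_j^2+\sum_{l=1}^dR_{jl}u_l+b_j,\qquad j=1,\dots,d,
\end{equation}
with arbitrary $d$ and real $R_{jl},b_j$, realizes $f$.
\end{lem}
\begin{proof}
Embed $M$ in the open unit ball of some $\mathbb R^m$. Extend $f$ to a smooth field which strongly contracts the fibres of a tubular neighborhood, so that $M$ is normally attracting.

The linear span of the functions $\sqrt{1+c\cdot y}$, $|c|\le1/2$, is dense in $C^2$ of the closed unit ball. Indeed, its closure contains their derivatives with respect to $c$ at $c=0$, and these are nonzero multiples of all monomials. By (M1) we may therefore replace the extended field by a finite sum $\sum_\mu e_\mu\sqrt{1+c_\mu\cdot y}$ with $e_\mu\in\mathbb R^m$. For small $\eta>0$ consider
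$$
\dot y_i=\eta^2y_i^2-\eta\sum_\mu e_{\mu i}\,\xi_\mu,\qquad \dot\xi_\mu=\xi_\mu^2-1-c_\mu\cdot y .
$$
The fast variables have the linearly stable rest point $\xi_\mu=-\sqrt{1+c_\mu\cdot y}$, and the reduced field is the sum above. By (M3) these systems realize $f$. In the variables $u=(\eta^2y,\xi)$ they have the form (\ref{Qsys}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
We use the notation of section \ref{casc}. Since (\ref{half}) fails, there is $L$ with $\sigma F_L>1$. In case II we take $L=1$. Put
$$
\theta=\frac1{\sigma F_L}\in(0,1),\qquad q=\frac{\theta(1-\theta)}2>0 .
$$
Fix a system (\ref{Qsys}) which approximates $f$ within $\varepsilon/2$, and a constant $C>\max|R_{jl}|$. Consider the cascade with $d$ chains of length $L$ and
\begin{align*}
Y_j&=(1-2dC\eta)V_j+C\eta\sum_l(U_l+V_l),\\
X_j&=Y_j+\theta(U_j-V_j)+\eta\sum_lR_{jl}(U_l-V_l)+\eta^2q^{-1}b_jV_j .
\end{align*}
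For small $\eta>0$ all coefficients are nonnegative. For $L=1$ we have $V_j=1$, so the functions $Y_j$ coincide. Since $Y_j/V_j=1+O(\eta|w|)$, the Taylor expansion at $(w,\eta)=0$ reads
\begin{equation}\label{Taylor}
D_j=\theta E_j+qE_j^2+\eta\sum_lR_{jl}E_l+\eta^2q^{-1}b_j+O\big((|w|+\eta)^3\big).
\end{equation}
With $w_j=(w_{j1},\dots,w_{jL})$, eq. (\ref{w}) gives
$$
\dot w_j=h_j+O(|h_j|^2),\qquad h_j=J_\theta w_j+\gamma(D_j-\theta E_j)\mathbf 1 .
$$
By (\ref{JS}), $J_\theta S=0$. Let $\pi\ge0$ be the left null vector of $J_\theta$ with $\pi\cdot S=F_L$. We substitute
$$
w_j=\frac\eta q\Big(u_j\frac S{F_L}+\xi_j\Big),\qquad u_j\in\mathbb R,\quad\pi\cdot\xi_j=0 .
$$
For $\xi_j=0$ this gives $E_j=\eta u_j/q$. Using (\ref{Taylor}) we obtain a system which is smooth in $(u,\xi,\eta)$, also at $\eta=0$, and on bounded sets has the form
\begin{align*}
\dot\xi_j&=J_\theta\xi_j+O(\eta),\\
\dot u_j&=\eta\Big[\gamma(\pi\cdot\mathbf 1)\Big(u_j^2+\sum_lR_{jl}u_l+b_j\Big)+O(|\xi|)+O(\eta)\Big].
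\end{align*}
On the subspace $\pi\cdot\xi_j=0$ all eigenvalues of $J_\theta$ have negative real parts. The reduced system is a positive multiple of (\ref{Qsys}). By (M3), or by (M1) if $L=1$, for small $\eta$ the cascade has a normally attracting manifold on which it approximates $f$ within $3\varepsilon/4$. The rates of contraction along this manifold are $O(\eta)$. We fix $\eta$ so small that they are below $\alpha/3$.

In case II the last part of Lemma \ref{real} and (M1) finish the proof. In case I the additional variables $P_{j0}$ relax at rate one, so by (M2) the manifold is normally attracting for the extended cascade. By Lemma \ref{real} and (M1) it persists in $\Sigma$ for large $\Lambda$, with an arbitrarily small change of the induced field. The directions transversal to $\Sigma$ are contracted at rate $\alpha$. By (M2) the manifold is normally attracting in the whole simplex.
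\end{proof}

\section{Conclusions}

For identical players the sensitivity $s$ alone determines the polymorphic equilibria. We have shown that this description is not uniformly robust to differences between the players. In a population of $L$ types, the quantity which decides whether the equilibrium is unique in all games with positive payoffs is $nsF_L(\alpha)$, however similar the types are. The factor $F_L$ stays bounded if the exponent $1-\alpha$ of popularity is smaller than $1/2$. It grows linearly if the exponent equals $1/2$, and exponentially if it is larger. When the number of types is not restricted, the line $1-\alpha+n(1-\beta)=1/2$ separates guaranteed convergence from arbitrary dynamics.

Several questions remain open. We do not know whether (\ref{cond}) implies global convergence for all $L\ge3$, or local stability when the $\alpha_k$ differ. Our examples need many strategies and large ratios of payoffs, and it would be useful to know the critical sensitivity when these are bounded, or when the personalities have a prescribed smooth distribution. Finite populations, and personalities which are themselves imitated, are further natural subjects.

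\section{Appendix}

\subsection{The theorem of Micchelli and Willoughby}

Let $A$ be symmetric and nonnegative, with the eigenvalues $\mu_1\le\dots\le\mu_L$. Put $\Pi_j=\prod_{l\le j}(A-\mu_lI)$ and $N_m(x)=\prod_{l=0}^{m-1}(x-\mu_{L-l})$. Then
$$
\adj(xI-A)=\sum_{m=0}^{L-1}N_m(x)\,\Pi_{L-1-m},
$$
because after multiplication by $xI-A$ the sum telescopes to $N_L(x)I$. It suffices to show that each entry of the adjugate has nonnegative coefficients in the basis $N_m$.

By the expansion of a cofactor over permutations, the entry $(k,l)$ is a sum over the self-avoiding paths from $k$ to $l$. A path contributes the product of the entries of $A$ along it, times the characteristic polynomial of the principal submatrix on the unvisited indices. By the Cauchy interlacing theorem the roots $\vartheta_0\ge\vartheta_1\ge\dots$ of this polynomial satisfy $\vartheta_i\le\mu_{L-i}$. For $m\le i$ we have
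$$
(x-\vartheta_i)N_m=N_{m+1}+(\mu_{L-m}-\vartheta_i)N_m,\qquad\mu_{L-m}-\vartheta_i\ge0 .
$$
By induction $(x-\vartheta_0)\cdots(x-\vartheta_i)$ is a nonnegative combination of $N_0,\dots,N_{i+1}$. This proves the theorem.

\subsection{Proof of Lemma \ref{real}}

{\em The shares of the types.} The types are labelled by $\kappa=(j,k)$, $1\le j\le d$, $1\le k\le L$. The strategies are divided into classes $i=(j',k')$, $1\le j'\le d$, $0\le k'\le L$. To the label $(j,k)$ we assign the number $o_{(j,k)}=4Lj+k$. Let
$$
x_{\kappa i}=c\,\exp\big(-\Lambda[(o_\kappa-o_i)^2+2k']\big),\qquad m_\kappa=\sum_ix_{\kappa i},\qquad\bar p_i=\sum_\kappa x_{\kappa i},
$$
where $c$ is chosen so that $\sum_\kappa m_\kappa=1$. For $j=j'$ the expression in the square brackets equals $(k'-k+1)^2+2k-1$. For $j\ne j'$ we have $|o_\kappa-o_i|\ge3L$, so it is at least $9L^2$. Hence, as $\Lambda\to\infty$:

(i) $x_{\kappa i}/m_\kappa\to1$ for $\kappa=(j,k)$ and $i=(j,k-1)$;

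(ii) $x_{\kappa i}/\bar p_i\to1$ for $i=(j,k)$ and $\kappa=(j,\max\{k,1\})$;

(iii) $\bar p_{(j,0)}\to1/d$, and all other $\bar p_i$ tend to zero.

{\em The profiles and the game.} Put $\alpha_\kappa=\alpha$ and $\beta_\kappa=\beta+o_\kappa/\Lambda$. For large $\Lambda$ these profiles are admissible and $\beta_\kappa\le\beta+\delta$. Class $i$ consists of $K_i$ strategies, where $K_i$ is chosen below. Let $P_i$ be the total frequency of class $i$ divided by $\bar p_i$. Each strategy of class $i$ has the mean payoff
$$
c_i\,\big(\ell_i(P)+1/\Lambda\big)^n,\qquad c_i=\exp(-2\Lambda^2o_i).
$$
The function $\ell_i+1/\Lambda$ has a positive constant term. On the simplex it is therefore a linear form in the frequencies with positive coefficients. So we have defined a symmetric $(n+1)$--person game with positive payoffs.

Let $\Sigma$ be the set of interior states in which the strategies of each class are equally frequent. It is invariant by symmetry. On $\Sigma$ the total attractiveness of class $i$ for type $\kappa$ is
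$$
K_i^\alpha\,\bar p_i^{\,a}\,c_i^{1-\beta}\;e^{2\Lambda o_\kappa o_i}\;P_i^a(\ell_i+1/\Lambda)^{\gamma_\kappa}.
$$
We can write $x_{\kappa i}=B'_\kappa B_i\,e^{2\Lambda o_\kappa o_i}$ with positive $B'_\kappa,B_i$. For a sufficiently large constant $B$ there are positive integers $K_i$ such that
$$
K_i^\alpha\,\bar p_i^{\,a}\,c_i^{1-\beta}=BB_i(1+\varepsilon_i),\qquad|\varepsilon_i|\le1/\Lambda .
$$
With this choice the dynamics (\ref{dyn}) on $\Sigma$ reads
\begin{equation}\label{onSigma}
\dot P_i=\sum_\kappa\frac{x_{\kappa i}}{\bar p_i}\;\frac{g_{\kappa i}}{\sum_{l}(x_{\kappa l}/m_\kappa)\,g_{\kappa l}}-P_i,\qquad g_{\kappa i}=(1+\varepsilon_i)P_i^a(\ell_i+1/\Lambda)^{\gamma_\kappa}.
\end{equation}

{\em The limit.} The functions $g_{\kappa i}$ converge to $P_i^a\ell_i^\gamma$, with all derivatives, on compact subsets of the positive orthant. By (i) and (ii) the right side of (\ref{onSigma}) converges in the same sense to that of (\ref{cascade}) for $i=(j,k)$, $k\ge1$, and to $1-P_{j0}$ for $i=(j,0)$. As coordinates on $\Sigma$ we use all $P_i$ except $P_{10}$, which is determined by $\sum_i\bar p_iP_i=1$. By (iii) this relation converges to $\sum_jP_{j0}=d$. This proves property 1.

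{\em The transversal directions.} Let $p,p'$ be the frequencies of two strategies of the same class. They have equal payoffs, and all types have the same $\alpha$. Hence $\dot p/p=Hp^{-\alpha}-1$ and $\dot p'/p'=H(p')^{-\alpha}-1$ with a common function $H$ of the state. Along an orbit in $\Sigma$ the linearized equation for $\chi=\ln(p/p')$ is $\dot\chi=-\alpha(1+\dot p/p)\chi$. Thus $\chi(t)=e^{-\alpha t}(p(0)/p(t))^\alpha\chi(0)$, which proves property 2.

{\em One type.} Let $L=1$ and $Y_j=Y$ for all $j$. We take a single type and the strategies $0,1,\dots,d$, with $\ell_0=Y$, $\ell_j=X_j$, and
$$
\bar p_0=\frac{1}{1+de^{-\Lambda}},\qquad\bar p_j=e^{-\Lambda}\bar p_0,\qquad c_i^{1-\beta}=\bar p_i^{\,\alpha}.
$$
Then (\ref{onSigma}) holds with $x_{1i}=\bar p_i$ and $\varepsilon_i=0$. In the coordinates $P_1,\dots,P_d$ we have $P_0\to1$, and the limit is the cascade. \qed

\subsection{Invariant manifolds}

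Let $N$ be a compact $C^2$ submanifold without boundary, invariant under the flow $\varphi_t$ of a vector field of class at least $C^2$. We call $N$ {\em normally attracting} if, for some $t>0$ and all $x\in N$, the norm of $D\varphi_t(x)$ on the normal (quotient) bundle is smaller than
$$
\min\big\{1,\ \|(D\varphi_t(x)|_{T_xN})^{-1}\|^{-2}\big\}.
$$

(M1) Such a manifold attracts a neighborhood of itself. Every vector field which is sufficiently $C^2$--close to the given one near $N$ has a normally attracting invariant manifold which is $C^2$--close to $N$ \cite{Fen1,HPS}. The induced vector fields are then $C^1$--close.

(M2) Let $N$ be normally attracting inside a locally invariant submanifold $\Sigma$. Suppose that along $N$ the directions transversal to $\Sigma$ are contracted at a positive exponential rate, which is more than twice the largest rate of contraction in $TN$. Then $N$ is normally attracting in the whole space. Indeed, the linearized flow on the normal bundle is block triangular, and both diagonal blocks satisfy the required estimate with an exponential margin.

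(M3) Consider a smooth system $\dot\xi=A(u,\xi,\eta)$, $\dot u=\eta B(u,\xi,\eta)$. Suppose that for $u$ in a neighborhood of a closed ball $A(u,H(u),0)=0$ for a smooth function $H$, and that the eigenvalues of $\partial_\xi A$ at these points have negative real parts. Then for small $\eta>0$ there is a locally invariant graph $\xi=H_\eta(u)$ over the ball, with $H_\eta\to H$ in $C^2$, and its transversal contraction rate is bounded away from zero \cite{Fen2}. Consequently, by (M1) and (M2), a normally attracting manifold of the reduced field $B(u,H(u),0)$ inside the ball gives one of the full system. The field induced on it, divided by $\eta$, converges in $C^1$ to the field induced by the reduced system.

\end{document}
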